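# k-Medoids on Uniformly Random Points of a Sphere: Reductions from k-SUM and Worst-Case Lattice Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable k-medoids algorithms search globally on a sample and only locally on the entire data. We ask whether this, or any other fast method, can match global search over the entire data on random inputs. We consider $N$ independent uniform points on the unit sphere of $\mathbb R^d$, with Euclidean or squared Euclidean distance. Here $k\ge3$ is fixed, and $d$ lies between a constant $d_k$ and $c_k\log N$.

Suppose that an algorithm attains relative error $N^{-2k/d}/\sqrt d$ with probability $1/2$ in time $N^a$. We prove that random $k$-SUM on $\ell$ numbers can then be solved in time $O(\ell^{a+8})$. We also prove that the shortest independent vectors problem can then be approximated within $\tilde O(n^2)$, on *every* $n$-dimensional lattice, in time $2^{O(an\log k/k)}$. Thus $a=\Omega(k/\log k)$ if this lattice problem needs exponential time. Under the average-case $k$-SUM conjecture, the best exponent is $k/2\pm O(1)$.

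**KEYWORDS:** k-medoids; sampling; average-case complexity; k-SUM; lattices

## 1 INTRODUCTION

Optimal medoids can be found by trying all $k$-subsets of the $N$ objects, which is too slow for large data. Song, Lee, and Han [20] attribute the cost of k-medoids clustering to the combination of *global search* and *entire data*. Their algorithm PAMAE applies the two separately. Under assumptions on the shape and size of the clusters, they argue that little accuracy is lost.

This raises a basic question. If the objects are independent draws from a simple distribution, can global search over the entire data always be avoided?

### 1.1 State-of-the-Art Results

The known results fall into three groups.

1. **Worst-case data.** Clustering with prescribed candidate centers is W[1]-hard in the parameter $k$, already in dimension four [6]. The hard instances are carefully designed.
2. **Structured data.** Optimal centers can be found efficiently for stable instances [1] and for suitably separated random balls [7].
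3. **Random data with one cluster.** The exact medoid can be found in subquadratic expected time under distributional assumptions [17].

These results leave open the possibility that, for every fixed $k$, samples from simple distributions can be clustered optimally in nearly linear time.

### 1.2 Contributions

We study the uniform distribution on a sphere, with fixed $k\ge3$, dimension $d_k\le d\le c_k\log N$, and relative error $\varepsilon=N^{-2k/d}/\sqrt d$. Every exact algorithm attains this error.

1. **Worst-case to average-case hardness.** If approximating shortest independent vectors within $\tilde O(n^2)$ needs time $2^{\Omega(n)}$, then k-medoids on this distribution needs time $N^{\Omega(k/\log k)}$ (Theorem 3.4). This holds even in a dimension that does not grow with $N$.
2. **The exponent up to an additive constant.** Under the average-case $k$-SUM conjecture, the exponent is at least $\lceil k/2\rceil-8$. We give an algorithm with exponent $\lceil k/2\rceil+2$ (Theorem 6.1).
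3. **An unconditional limit of refinement.** For $k\ge8$ and a range of polynomial sample sizes, local search from the optimum of the sample never leaves the sample and never attains error $\varepsilon$, with high probability (Theorem 6.2).
4. **A separation from k-means.** Under either hardness assumption, no k-medoids approximation scheme has the running time known for k-means (Corollary 6.3).

The reason is geometric. Good medoids must be close to the vertices of a regular simplex centered at the origin, so their vector sum is almost zero. The simplex can rotate freely, so the distribution gives no hint about which objects to choose. The search is an additive problem in disguise.

## 2 RELATED WORK

### 2.1 k-Medoids Algorithms

PAM and its sampling variant CLARA [13] have been accelerated [18] and parallelized [20]. Mazzetto et al. [14] give MapReduce approximation algorithms based on coresets. For k-means, where the centers are unrestricted, Feldman et al. [9] attain relative error $\varepsilon$ on every input in time $O(Nkd+d\,\mathrm{poly}(k/\varepsilon)+2^{\tilde O(k/\varepsilon)})$. Exact k-means is W[1]-hard in $k$ in every fixed dimension $d\ge3$ [3].

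### 2.2 Average-Case Hardness and Gaussian Inequalities

Brakerski, Stephens-Davidowitz, and Vaikuntanathan [4] reduced worst-case lattice problems to random $k$-SUM. Section 5.4 follows their level-by-level strategy, which builds on Wagner's algorithm [22]. The average-case $k$-SUM conjecture is studied in [2, 8], and Section 5.3 is related to the hardness amplification in [2]. Simplex configurations of random unit vectors also arise in lattice sieving [11].

Lattice assumptions are known to imply hardness of learning Gaussian mixtures [5], and of random perceptron and number partitioning problems [21].

Our geometric step needs a stable form of the simplex mean width inequality. The inequality and the tilting argument in Appendix A are due to Mulgund [15]. They build on the Gaussian correlation inequality for centered log-concave functions of Nakamura and Tsuji [16]. We reprove what we need and keep a quadratic remainder.

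### 2.3 Limitations of Existing Results

Worst-case reductions encode the hard instance in a specially built point set. Reductions for mixture learning hide a secret in the distribution. Neither applies to a known distribution with no hidden structure. We know of no earlier hardness result for k-medoids in that setting.

## 3 OVERVIEW OF THE REDUCTION

Fix $k\ge3$ and $z\in\{1,2\}$. Logarithms written $\log$ are binary.

**Definition 3.1.** Let $x_1,\dots,x_N$ be independent uniform points on the unit sphere of $\mathbb R^d$. For unit vectors $\Theta=(\theta_1,\dots,\theta_k)$, the *clustering error* is
$$\phi(\Theta)=\frac1N\sum_{i}\min_j|x_i-\theta_j|^z .$$
A *medoid set* consists of $k$ distinct objects. It is *accurate* if its error is at most $1+\varepsilon$ times the least error of a medoid set, where $\varepsilon=N^{-2k/d}/\sqrt d$. □

**Definition 3.2.** A pair $(N,d)$ is *admissible* if $d_k\le d\le c_k\log N$. An algorithm *solves random k-medoids with exponent* $a\ge1$ if the following holds for some efficiently computable admissible $d=d(N)$ and all large $N$. It runs in time $N^a$ and returns an accurate medoid set with probability at least $1/2$. □

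**Definition 3.3.** In *random $k$-SUM*, we are given $\ell$ independent uniform residues modulo $\ell^k$. Except with probability $o(1)$, we must find $k$ of them with sum zero if such a subset exists. In *$\gamma$-SIVP*, we are given an $n$-dimensional lattice. We must find $n$ linearly independent lattice vectors whose maximum length is within a factor $\gamma$ of the minimum. □

**Theorem 3.4.** *For every $k\ge3$ there are $d_k,c_k>0$ with the following property. Suppose that, for $z=1$ or $z=2$, an algorithm $\mathcal A$ solves random k-medoids with exponent $a$. Then:*

1. *random $k$-SUM can be solved in time $O(\ell^{a+8})$;*
2. *$\tilde O(n^2)$-SIVP can be solved on every lattice, with bounded error probability, in time $O(2^{4(a+25)n(\log k)/k})$.*

The theorem itself is unconditional. It gives lower bounds under either of two assumptions.

- **Assumption S:** for every $k$, random $k$-SUM needs time $\ell^{\lceil k/2\rceil-o(1)}$. Then $a\ge\lceil k/2\rceil-8$. Any weaker bound on the $k$-SUM exponent transfers in the same way.
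- **Assumption L:** for some $c>0$, $\tilde O(n^2)$-SIVP has no randomized $O(2^{cn})$-time algorithm. Then $a\ge ck/(4\log k)-25$.

The proof has two phases. Phase I shows that accurate medoids have a very short sum. Phase II turns short sums into exact zero sums in finite groups.

**Table 1: Summary of the notation.**

| Notation | Description |
|---|---|
| $b$ | $N^{1/d}$ |
| $\delta,\ \rho$ | $b^{-(k-1)},\ b^{-(k-2)}$ |
| $F(\Theta)$ | $E\min_j\lvert x-\theta_j\rvert^z$ for a uniform unit vector $x$ |
| $S(\Theta)$ | $\theta_1+\dots+\theta_k$ |
| $C,\ \kappa$ | positive constants depending only on $k$, which may change between uses |

**Conventions.** We take $d_k$ large and $c_k$ small. Then each of the finitely many factors $C^d$ and $b^C$ below is at most $N^{0.01}$, and $b$ exceeds each constant $C$.

Coordinates are supplied with $\Theta(\log^2N)$ bits. Rounding changes all clustering errors by $N^{-\omega(1)}$, which the proof of Theorem 4.4 absorbs. Our continuous sampling steps can be simulated with statistical error $N^{-\omega(1)}$. We ignore both effects.

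We use two standard volume estimates, where $C_0$ is an absolute constant.

- **(V1)** On a unit sphere of dimension $j\ge1$, a Euclidean ball of radius $u$ has normalized measure at most $(C_0u)^j$. If it is centered on the sphere and $u\le2$, its measure is at least $(u/C_0)^j$.
- **(V2)** A ball of radius $u\sqrt m$ in $\mathbb R^m$ contains at most $(5(u+1))^m$ integer points.

In particular, a uniform unit vector lies in a given ball of radius $3\rho$ with probability at most
$$(3C_0\rho)^{d-1}\le N^{-k+2.1}. \tag{1}$$

## 4 PHASE I: FROM MEDOIDS TO SHORT SUMS

A *simplex* is a $k$-tuple of unit vectors with pairwise inner products $-1/(k-1)$. Its sum is zero. Let
$$\Delta(\Theta)=\min_{\Theta^*\text{ a simplex}}\ \max_j|\theta_j-\theta_j^*| .$$
Then $|S(\Theta)|\le k\Delta(\Theta)$.

### 4.1 The Expected Error

Let $W(\Theta)=E\max_j\langle\zeta,\theta_j\rangle$ for a standard Gaussian vector $\zeta$. Write $W^*$ and $F^*$ for the values of $W$ and $F$ at a simplex. The next lemma is proved in Appendix A.

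**Lemma 4.1.** *If $d\ge k$, then $W(\Theta)\le W^*-\kappa\Delta(\Theta)^2$ for all $k$-tuples of unit vectors.*

**Lemma 4.2.** *If $d\ge d_k$, then all $k$-tuples of unit vectors satisfy*
$$\kappa\,\Delta(\Theta)^2/\sqrt d\ \le\ F(\Theta)-F^*\ \le\ C\,\Delta(\Theta)^2/\sqrt d .$$

*Proof.* Let $\Theta^*$ attain $\Delta=\Delta(\Theta)$, and put $v_j=\theta_j-\theta_j^*$. Let $M=\max_j\langle x,\theta_j\rangle$ and $M^*=\max_j\langle x,\theta^*_j\rangle$. Let $j(x)$ be the index attaining $M^*$.

Project $x$ onto a $2k$-dimensional subspace containing $\Theta$ and $\Theta^*$, and let $u$ be the length of the projection. Its direction is uniform and independent of $u$. We have
$$M-M^*=\langle x,v_{j(x)}\rangle+e(x),\qquad 0\le e(x)\le2\Delta u .$$
Moreover, $e(x)=0$ unless $|\langle x,\theta_i^*-\theta_j^*\rangle|\le2\Delta u$ for some $i\ne j$. Given $u$, this event has probability at most $C\Delta$.

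For a function $h$, consider the vector $E[h(M^*)\,x\,\mathbf 1\{j(x)=j\}]$. It is fixed by every linear isometry that fixes $\theta_j^*$ and permutes the other vertices. Hence it is a multiple of $\theta_j^*$. Since $\langle\theta_j^*,v_j\rangle=-|v_j|^2/2$, we obtain
$$\big|E[h(M^*)(M-M^*)]\big|\le C\Delta^2\,E\Big[u\sup_{|t|\le u}|h(t)|\Big]. \tag{2}$$

Now $EM=W(\Theta)/E|\zeta|$, $E|\zeta|\le\sqrt d$, and $Eu\le\sqrt{2k/d}$. Lemma 4.1 and Eq. (2) with $h=1$ give
$$\kappa\Delta^2/\sqrt d\le EM^*-EM\le C\Delta^2/\sqrt d. \tag{3}$$
For $z=2$ we have $F=2-2EM$, which finishes this case.

For $z=1$, write $\sqrt{2-2t}=\sqrt2-t/\sqrt2-\chi(t)$. Then $\chi'(0)=0$ and $0\le\chi''(t)\le(1-u)^{-3/2}$ for $|t|\le u$. Also $|M|,|M^*|\le u$ and $|M-M^*|\le\Delta u$. Taylor's theorem and Eq. (2) with $h=\chi'$ give
$$|E\chi(M)-E\chi(M^*)|\le C\Delta^2E\big[u^2(1-u^2)^{-2}\big]\le C\Delta^2/d .$$
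The last step uses $u^2\sim\mathrm{Beta}(k,d/2-k)$. For $d\ge d_k$, this correction is dominated by the linear term in Eq. (3). □

### 4.2 The Error on Random Data

**Lemma 4.3.** *For admissible $(N,d)$, both of the following hold with probability $1-o(1)$ as $N\to\infty$.*

- *(a) Every medoid set has $|\phi(\Theta)-F(\Theta)|\le N^{-1/3}$.*
- *(b) Some medoid set has $\Delta(\Theta)\le\delta$.*

*Proof.* For (a), condition on the $k$ medoids and apply Hoeffding's inequality to the other objects. Then take a union bound over at most $N^k$ sets.

For (b), let $p$ be the probability that $k$ independent objects have $\Delta\le\delta$. Reveal them one at a time, building a nearby simplex that starts at the first object.

After $j\le k-2$ vertices are fixed, the possible next vertices form a sphere of dimension $d-1-j$. Its radius is at least $\kappa$, because any $k-1$ vertices of a simplex are linearly independent. By (V1), it contains at least $(C\delta)^{-(d-1-j)}$ points at pairwise distance more than $2\delta$. Its $\delta$-neighborhood therefore has measure at least $C^{-d}\delta^j$. The last vertex is determined by the others, and its $\delta$-neighborhood has measure at least $(\delta/C_0)^{d-1}$. Thus
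$$p\ge C^{-d}\delta^{d+k^2}\ge N^{-k+0.98}.$$

Let $Y$ count the medoid sets with $\Delta\le\delta$. Then $EY\ge N^{0.97}$. Condition on the objects of one set. A different set contains a new object, which must lie within $k\delta$ of minus the sum of its other members. This has probability at most $(C\delta)^{d-1}\le N^{-k+1.02}$.

Disjoint sets are independent, and at most $kN^{k-1}$ sets meet a given one. Hence $\mathrm{Var}\,Y\le(1+kN^{0.02})EY$. Chebyshev's inequality proves (b). □

**Theorem 4.4.** *For admissible $(N,d)$, with probability $1-o(1)$, every accurate medoid set satisfies*
$$F(\Theta)\le F^*+C\delta^2/\sqrt d\qquad\text{and}\qquad|S(\Theta)|\le\rho .$$

*Proof.* Compare $\Theta$ with the set from Lemma 4.3(b). All errors are at most 4, so
$$F(\Theta)-F^*\le C\delta^2/\sqrt d+2N^{-1/3}+4\varepsilon\le C\delta^2/\sqrt d .$$
Lemma 4.2 gives $\Delta(\Theta)\le C\delta$. Therefore $|S(\Theta)|\le C\delta\le b\delta=\rho$. □

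## 5 PHASE II: FROM SHORT SUMS TO ZERO SUMS

Let $G=\mathbb Z_q^r$ and $Q=|G|$. The input is a list of $L$ independent uniform elements of $G$. We assume
$$Q\le N^{k+1},\qquad k^r\le N,\qquad 6^dN\le L\le N^{3/2}. \tag{4}$$

### 5.1 Algorithm Description

Identify $G$ with $\{0,\dots,Q-1\}$ through base-$q$ digits. Put
$$m=d-2,\qquad B=\lfloor Q^{1/m}\rfloor,\qquad V=\{v\in\mathbb Z^m:|v|\le2\sqrt m\}.$$
By (V2), $|V|\le15^m\le N^{0.01}$, so $V$ can be listed.

Algorithm 1 turns group elements into uniform points of the sphere and calls $\mathcal A$. The sum of the selected elements tends to fall in a small set. Algorithm 2 shifts the input so that this sum becomes zero.

**Algorithm 1** Select$(g_1,\dots,g_L)$

1. Discard every $g_i\ge B^m$. For the others, let $w_i\in\{0,\dots,B-1\}^m$ be the vector of base-$B$ digits.
2. Draw $u_i\in[0,1)^m$ and $v_i\in V$ uniformly. Put $y_i=(v_i+(w_i+u_i)/B)/\sqrt m$.
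3. Discard $i$ if $|y_i|>1$. Otherwise append to $y_i$ a uniform point of the circle of radius $\sqrt{1-|y_i|^2}$.
4. Run $\mathcal A$ on the first $N$ surviving points and return the indices of its medoids. If this is impossible, return any $k$ indices.

**Algorithm 2** ZeroSum$(g_1,\dots,g_L)$

1. Run Select on a fresh uniform list. Let $\tau\in G$ be the sum of the selected elements.
2. Draw $s_1,\dots,s_k\in G$ uniformly subject to $\sum_js_j=\tau$.
3. Draw independent uniform colors $c(i)\in\{1,\dots,k\}$. Put $g_i'=g_i+s_{c(i)}$.
4. Run Select on the $g_i'$ in random order, obtaining an index set $I$.
5. Return $I$ if it contains every color and $\sum_{i\in I}g_i'=\tau$. Otherwise fail.

Whenever ZeroSum succeeds, $\sum_{i\in I}g_i=0$. Both algorithms take time $O(N^{a+1})$.

### 5.2 Theoretical Analysis

**Lemma 5.1.** *There is a fixed set $\mathcal E\subseteq G$ with $|\mathcal E|\le N^{5.1}$ such that the elements chosen by Select have their sum in $\mathcal E$ with probability at least $1/3$.*

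*Proof.* An element survives Step 1 with probability at least $2^{-m}$. Then $\sqrt m\,y_i$ is uniform on $V+[0,1)^m$. This region contains the ball of radius $\sqrt m$ and lies in the ball of radius $3\sqrt m$. So the element survives Step 3 with probability at least $3^{-m}$, and $y_i$ is then uniform in the unit ball.

The first $d-2$ coordinates of a uniform unit vector in $\mathbb R^d$ are uniform in that ball. Hence the surviving points are independent and uniform on the sphere. By Eq. (4), at least $N$ survive with probability $1-o(1)$. By Theorem 4.4, the selected points have a sum of length at most $\rho$ with probability at least $1/2-o(1)$.

In that case,
$$\Big|\sum_{i\in I}w_i+B\sum_{i\in I}v_i\Big|\le(B\rho+k)\sqrt m .$$
We have $B\le b^{(k+1)d/(d-2)}\le b^{k+2}$, so $B\rho\le b^4$. By (V2), the vector $\sum_{i\in I}w_i$ lies in a fixed set of size at most
$$15^{km}\big(5(b^4+k+1)\big)^m\le N^{4.1}.$$
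This vector determines the sum of the $g_i$ as integers. The integer sum and the base-$q$ carries determine the sum in $G$. There are at most $k^r\le N$ patterns of carries. □

**Lemma 5.2.** *ZeroSum treats its input positions symmetrically and succeeds with probability $p\ge N^{-6}$. Given that it returns $I$, the tuple $(g_i)_{i\in I}$ is uniform among the tuples with sum zero.*

*Proof.* Symmetry follows from the random order in Step 4. The list $g'$ is uniform and independent of $\tau$, the shifts, and the colors. So the two runs of Select give independent, identically distributed sums. By Lemma 5.1 and the Cauchy–Schwarz inequality, they agree with probability at least $1/(9|\mathcal E|)$. Independently, $I$ contains every color with probability $k!/k^k$. This gives $p\ge N^{-6}$.

Now condition on $\tau$, $g'$, the colors, and the coins of Step 4. These determine the output. The shifts are still uniform subject to having sum $\tau$. On success, $(g_i'-s_{c(i)})_{i\in I}$ is therefore uniform subject to having sum zero. □

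### 5.3 Solving Random k-SUM

*Proof of Theorem 3.4(1).* Take
$$G=\mathbb Z_{\ell^k},\qquad N=\lceil\ell^{k/(k+1)}\rceil,\qquad L=\ell\lceil\log^2\ell\rceil .$$
Then Eq. (4) holds with $r=1$ for large $\ell$. Given an instance $g\in G^\ell$, repeat the following $\ell^7$ times. Append $L-\ell$ fresh uniform elements, run ZeroSum, and stop if it returns a subset of the original positions.

Consider one repetition. Let $P_1$ be the law conditioned on $g_1+\dots+g_k=0$. Let $A$ be the event that ZeroSum returns $\{1,\dots,k\}$. By symmetry,
$$p':=P_1(A)=\ell^kp\Big/\binom Lk\ge\ell^{-6}$$
for large $\ell$. By Lemma 5.2, $A$ is independent of $(g_1,\dots,g_k)$ under $P_1$.

Condition on $A$ and on these $k$ values. The remaining $L-k$ elements are exchangeable. Their relative entropy with respect to the uniform product law is at most $\log(1/p')$. They contain at least $\log^2\ell$ disjoint blocks of size $\ell-k$. Relative entropy with respect to a product law is superadditive, so each block has relative entropy $O(1/\log\ell)$. By Pinsker's inequality, conditioning $P_1$ on $A$ changes the law of $g$ by $o(1)$ in total variation.

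The likelihood ratio of these two laws is $P_1(A\mid g)/p'$. Thus $P_1(A\mid g)\ge p'/2$ with $P_1$-probability $1-o(1)$. On such instances, the $\ell^7$ repetitions find a solution with probability $1-o(1)$.

Finally, take a union bound over the position of a solution. A uniform instance is solvable but left unsolved with probability at most $\binom\ell k\ell^{-k}\cdot o(1)=o(1)$. □

### 5.4 Solving Worst-Case Lattice Problems

**Lemma 5.3.** *Let $L=6^dN$ and assume Eq. (4). Let $N^{16}\le M\le N^{17}$, with $M$ divisible by $6k^2$. Among $M$ independent uniform elements of $G$, we can find $M/(6k^2)$ disjoint zero-sum $k$-subsets in time $O(N^{a+24})$, with probability $1-e^{-N^{\Omega(1)}}$.*

*Proof.* A *trial* runs ZeroSum on a random $L$-subset of the pool. Given the pool, let $\mu_i$ be the probability that a trial containing $i$ succeeds and selects $i$.

Given $g_i$, the variable $\mu_i$ is a U-statistic of order $L-1$ in the other elements, with kernel in $[0,1]$. By Lemma 5.2, a selected element is uniform in $G$. Hence the mean of $\mu_i$ is $\mu=kp/L\ge N^{-7.01}$, whatever the value of $g_i$. Hoeffding's inequality for U-statistics [12] gives
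$$\Pr(|\mu_i-\mu|>\mu/2)\le2\exp\Big(-\Big\lfloor\frac{M-1}{L-1}\Big\rfloor\frac{\mu^2}2\Big)=e^{-N^{\Omega(1)}}.$$

Fix a pool in which no $\mu_i$ deviates this much. A trial selects each index with probability between $kp/(2M)$ and $3kp/(2M)$. It therefore succeeds with probability at least $p/2$.

Until we have enough subsets, at most $M/(6k)$ indices are in use. A trial selects one of them with probability at most $p/4$. So each trial gives a new disjoint subset with probability at least $p/4$. By a Chernoff bound, $MN^6$ trials suffice. □

We use the following published reduction to the short integer solution problem.

**Theorem 5.4** (Gentry, Peikert, and Vaikuntanathan [10]). *Let $h,\beta$, and a prime $q$ be polynomially bounded in $n$, with $q\ge\beta\cdot\omega(\sqrt{n\log n})$. Suppose that an oracle, given a uniform $A\in\mathbb Z_q^{n\times h}$, finds with non-negligible probability a nonzero $e\in\mathbb Z^h$ with $Ae=0 \pmod q$ and $|e|\le\beta$. Then $\beta\cdot\tilde O(\sqrt n)$-SIVP can be solved on every lattice in randomized polynomial time with this oracle.*

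*Proof of Theorem 3.4(2).* Choose a prime $q\in[n^3,2n^3]$, and put
$$h=\lceil3n\log q\rceil,\quad t=\Big\lfloor\frac{\log n}{\log k}\Big\rfloor,\quad r=\lceil n/t\rceil,\quad N=\lceil q^{r/k}\rceil .$$
Then $\log N=(3+o(1))\,n(\log k)/k$ and $k^r=2^{o(n)}\le N$. Let $M=N^{16}(6k^2)^t$. Since $(6k^2)^t\le n^4$, we have $M\le N^{17}$ for large $n$.

Given $A$, draw $e_1,\dots,e_M\in\{0,1\}^h$ uniformly and form the pool $Ae_1,\dots,Ae_M$. By the leftover hash lemma, this pool is within $Mq^{-n}=o(1)$ of uniform in total variation. With probability $1-o(1)$, no $e_i$ is zero.

Split the $n$ coordinates into $t$ blocks of at most $r$ coordinates. At level $j$, apply Lemma 5.3 to block $j$ of the pool. Replace the pool by the sums of the subsets found. These sums vanish on blocks $1,\dots,j$. For a uniform initial pool, their later blocks remain independent and uniform, because the subsets are disjoint and were chosen without reading those blocks.

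After $t$ levels, any pool element gives a sum $e$ of $k^t\le n$ of the vectors $e_i$ with $Ae=0$. This vector is nonzero, since the $e_i$ are nonzero and nonnegative. Also $|e|\le\beta:=n\sqrt h$.

The time is $O(N^{a+25})$. Theorem 5.4 applies with approximation factor $\tilde O(n^2)$ and adds a factor polynomial in $n$. □

## 6 EVALUATION OF ALGORITHMIC STRATEGIES

### 6.1 Global Search over the Entire Data

**Theorem 6.1.** *In every admissible dimension, random k-medoids can be solved with exponent $\lceil k/2\rceil+2$. In fact, with probability $1-o(1)$, a list containing all optimal medoid sets can be produced and evaluated within this time.*

*Proof.* By Theorem 4.4, it suffices to list the sets with $|S(\Theta)|\le\rho$. Store the sums of all $\lfloor k/2\rfloor$-subsets in a grid of side $\rho/\sqrt d$. For every $\lceil k/2\rceil$-subset with sum $v$, inspect the cells whose lower corner is within $2\rho$ of $-v$. By (V2), there are at most $15^d$ such cells.

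This retrieves every desired set, and every retrieved pair of subsets has a total sum of length at most $3\rho$. By Eq. (1), the expected number of retrieved pairs, including overlapping ones, is at most $N^{2.1}$. Evaluate the disjoint pairs and return the best. The expected time is $O(N^{\lceil k/2\rceil+0.1}+N^{3.2})$. Markov's inequality completes the proof. □

### 6.2 Seeding on a Sample Followed by Refinement

A *$t$-swap* replaces at most $t$ medoids by arbitrary objects without increasing $\phi$. A *refinement step* replaces every medoid by a best medoid of its own cluster. The next theorem needs no hardness assumption.

**Theorem 6.2.** *Let $k\ge8$ and $t\ge1$. Take a random sample of $N'$ objects, where $N^{t/(k-6)}\le N'\le N^{1-3/k}$ and $(N',d)$ is admissible. Start from optimal medoids of the sample. With probability $1-o(1)$, no sequence of $t$-swaps and refinement steps on the entire data ever selects an object outside the sample or reaches an accurate medoid set.*

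*Proof.* Let $\delta',\rho'$ be the parameters for $N'$. Call a medoid set *short* if $|S(\Theta)|\le\rho'$.

By Theorem 4.4, the initial set has $F\le F^*+C\delta'^2/\sqrt d$. By Lemma 4.3(a) for the entire data, such a bound also holds for every medoid set whose error is no larger. All these sets are short by Lemma 4.2.

Count pairs of short sets in which the first lies in the sample, while the second differs from it in at most $t$ objects and contains an unsampled object. By Eq. (1) for $N'$, their expected number is at most
$$N'^{\,2.1}\cdot2^kN^t\cdot N'^{-k+2.1}\le2^kN'^{-1.8}=o(1).$$
So no $t$-swap leaves the sample. Each individual replacement in a refinement step is itself a 1-swap, so refinement does not leave it either.

Finally, the expected number of subsets of the sample with $|S(\Theta)|\le\rho$ is at most $N'^kN^{-k+2.1}\le N^{-0.9}$. By Theorem 4.4, with probability $1-o(1)$ none of its subsets is accurate. □

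### 6.3 Approximation Schemes

**Corollary 6.3.** *Assume S or L, and fix constants $a$ and $\eta\in(0,2)$. For neither value of $z$ is there a randomized $(1+\varepsilon)$-approximation scheme for k-medoids with running time $(Nd)^a\exp(f(k)/\varepsilon^{2-\eta})$, for any function $f$. This holds even on uniform points of a sphere.*

*Proof.* For $d=\lfloor c_k\log N\rfloor$, the error in Definition 3.1 is at least $\kappa/\sqrt{\log N}$. The scheme would solve random k-medoids in time $N^{a+o(1)}$ for every $k$. For large $k$, this contradicts the assumption by Theorem 3.4. □

For k-means, such a scheme exists on all inputs [9]. The objective for $z=2$ is the same as that of k-means, so the gap comes entirely from requiring the centers to be objects.

## 7 CONCLUSION

Under either hardness assumption, global search over the entire data cannot be replaced by any method whose exponent is independent of $k$. This is so even when the objects are uniform on a sphere of sufficiently large constant dimension.

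The result concerns optimal and very accurate solutions, and the constants $d_k$ and $1/c_k$ are large. It does not exclude fast algorithms for a fixed relative error. It also does not contradict the experiments of [20], whose assumptions on the clusters fail on the sphere. Determining which other distributions are hard remains open.

## A LEMMAS FOR LEMMA 4.1

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use Šidák's inequality [19]: for a centered Gaussian vector $V$,
$$\Pr(|V_i|\le t_i\ \forall i\le j)\ge\Pr(|V_i|\le t_i\ \forall i<j)\,\Pr(|V_j|\le t_j).$$
By integration over level sets, it implies $E\prod_j h_j(V_j)\ge\prod_jEh_j(V_j)$ for nonnegative even functions $h_j$ that are nonincreasing on $[0,\infty)$.

Put $r(s)=\varphi(s)/\Phi(s)$ and $H(s)=s+r(s)$. For a standard normal $Z$, we have $H'(s)=\mathrm{Var}(Z\mid Z\le s)>0$. Mills' bounds give $|s|<r(s)<|s|+1/|s|$ for $s<0$. So $H$ maps $\mathbb R$ bijectively onto $(0,\infty)$. For $y=H(s)$, define
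$$\lambda(y)=r(s),\qquad\Lambda(y)=\ln\Phi(s)+\tfrac12r(s)^2,\qquad f_y(x)=e^{\lambda(y)x-\Lambda(y)}\mathbf 1\{x\le y\}.$$

Direct calculation shows that $f_y\varphi$ is a bounded probability density with mean zero, and that $\Lambda'=\lambda>0$. As $y\to\infty$, $\Lambda(y)\to0$, so $\Lambda\le0$. As $y\to0$,
$$\Lambda(y)=-\ln\big(\sqrt{2\pi}\,r(s)\big)+\tfrac12\big(r(s)^2-s^2\big)\to-\infty .$$

Given $\Theta$, define the unit vectors
$$\xi_j=\big(\sqrt{1-1/k}\;\theta_j,\ 1/\sqrt k\big)\in\mathbb R^{d+1}.$$
Let $R$ be their Gram matrix, let $X\sim\mathcal N(0,R)$, and put $\eta=\max_{i\ne j}|R_{ij}|$. Then $E\max_jX_j=\sqrt{1-1/k}\,W(\Theta)$. For a simplex, $R$ is the identity.

**Lemma A.1.** *For all $y_1,\dots,y_k>0$, we have $E\prod_jf_{y_j}(X_j)\ge1$. If the $y_j$ lie in a compact subinterval of $(0,\infty)$ depending only on $k$, the expectation is at least $1+\kappa\eta^2$.*

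*Proof.* For a tuple $f$ of log-concave functions, write $J(f)=E\prod_jf_j(X_j)$. Define
$$Tf_j(u)=E\Big[f_j\Big(\frac{u+Z}{\sqrt2}\Big)f_j\Big(\frac{u-Z}{\sqrt2}\Big)\Big].$$
Let $U,V$ be independent copies of $X$. Then $(U+V)/\sqrt2$ and $(U-V)/\sqrt2$ are also independent copies, so
$$J(f)^2=E\prod_jf_j\Big(\frac{U_j+V_j}{\sqrt2}\Big)f_j\Big(\frac{U_j-V_j}{\sqrt2}\Big). \tag{5}$$
Given $U$, the $j$-th factor is even and log-concave in $V_j$. Šidák's inequality gives $J(f)^2\ge J(Tf)$. By Prékopa's theorem, $Tf_j$ is log-concave, so this inequality can be iterated.

Take $f_j=f_{y_j}$. Then $(T^if_j)\varphi$ is the density of $2^{-i/2}$ times a sum of $2^i$ independent variables with density $f_j\varphi$. By the local central limit theorem, it converges pointwise to a nondegenerate centered normal density. Fatou's lemma gives $\liminf_iJ(T^if)>0$. Since $J(Tf)^{2^i}\ge J(T^{i+1}f)$, it follows that $J(Tf)\ge1$. Hence $J(f)\ge1$.

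For the remainder, the $j$-th factor in Eq. (5) equals
$$e^{\sqrt2\lambda(y_j)U_j-2\Lambda(y_j)}\,\mathbf 1\{|V_j|\le t_j\},\qquad t_j=\sqrt2y_j-U_j .$$
The event that $|U_j|\le y_j$ for all $j$ has probability at least $\kappa$, by Šidák's inequality. On this event the exponential factors are at least $\kappa$, and the $t_j$ lie in a fixed compact subinterval of $(0,\infty)$.

Assume $|R_{12}|=\eta$. For a standard normal pair with correlation $\omega\in[0,1)$ and density $\varphi_\omega$,
$$\frac{\partial}{\partial\omega}\Pr(|V_1|\le t_1,|V_2|\le t_2)=2\big(\varphi_\omega(t_1,t_2)-\varphi_\omega(t_1,-t_2)\big).$$
This derivative is nonnegative, and it is at least $\kappa\omega$ for $\omega\le1/2$. The probability is even in the correlation. It therefore exceeds the product of its marginals by at least $\kappa\eta^2$.

Separating the other coordinates by Šidák's inequality gives $J(f)^2\ge J(Tf)+\kappa\eta^2\ge1+\kappa\eta^2$. □

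**Lemma A.2.** *For every real $c$, we have $\Pr(\max_jX_j\le c)\ge\Phi(c)^k$. For $c\in[0,1]$, the difference is at least $\kappa(|S(\Theta)|^2+\eta^2)$.*

*Proof.* On the open set where all arguments of $\Lambda$ are positive, define
$$\Psi(w)=\sum_j\Lambda(c+\langle\xi_j,w\rangle)-\tfrac12|w|^2 .$$
At $w_0=(0,\sqrt k\,r(c))$, every argument is $H(c)$, and $\Psi(w_0)=k\ln\Phi(c)$.

The function $\Psi$ tends to $-\infty$ at the boundary and at infinity, so it has a maximizer $w$. Put $y_j=c+\langle\xi_j,w\rangle$. Stationarity gives $w=\sum_j\lambda(y_j)\xi_j$. Tilting the law of $X$ by $\exp(\sum_j\lambda(y_j)X_j-|w|^2/2)$ shifts $X_j$ by $\langle\xi_j,w\rangle=y_j-c$. Therefore
$$\Pr(\max_jX_j\le c)=e^{\Psi(w)}\,E\prod_jf_{y_j}(X_j). \tag{6}$$
The first claim follows from Lemma A.1 and $\Psi(w)\ge\Psi(w_0)$.

Now let $c\in[0,1]$. Since $\Lambda\le0$ and $\Psi(w)\ge-k\ln2$, we have $\Lambda(y_j)\ge-k\ln2$ and $|w|^2\le2k\ln2$. So the $y_j$ lie in a compact interval as required by Lemma A.1. Moreover,
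$$\nabla\Psi(w_0)=\big(r(c)\sqrt{1-1/k}\;S(\Theta),\ 0\big).$$
Because $H(c)>1/2$, the Hessian of $\Psi$ has norm at most $C$ within distance $1/4$ of $w_0$. A small gradient step gives $\Psi(w)\ge\Psi(w_0)+\kappa|S(\Theta)|^2$. Substituting both improvements into Eq. (6) proves the second claim. □

*Proof of Lemma 4.1.* Integrating Lemma A.2 over $c$ gives
$$W^*-W(\Theta)\ge\kappa\big(|S(\Theta)|^2+\eta^2\big).$$
It remains to show $\Delta(\Theta)\le C(|S(\Theta)|+\eta)$.

View $\Theta$ as a $d\times k$ matrix. Let $\Pi=I-\mathbf 1\mathbf 1^{\!\top}/k$. The Gram matrix of a simplex is $K^*=\frac k{k-1}\Pi$. The matrix $K=\Pi\Theta^{\!\top}\Theta\Pi$ satisfies $\|K-K^*\|\le C\eta$. Both matrices vanish on $\mathbf 1$, and $K^*$ is a scalar greater than 1 on $\mathbf 1^\perp$. Hence $\|\sqrt K-\sqrt{K^*}\|\le C\eta$.

Since $d\ge k$, we can write $\Theta\Pi=O\sqrt K$ with $O^{\!\top}O=I$. The columns of $O\sqrt{K^*}$ form a simplex, and
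$$\|\Theta-O\sqrt{K^*}\|\le\|\Theta-\Theta\Pi\|+C\eta=|S(\Theta)|/\sqrt k+C\eta .\qquad\square$$
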